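\documentclass[times,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\HH}{\mathrm{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}

\title{Principal angles between many subspaces:\\ weighted AJIVE spectra are almost surely a complete invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Integrative analysis of several data blocks rests on the relative position of their score subspaces. For two subspaces, the principal angles describe this position completely. For three or more, Angle-based Joint and Individual Variation Explained (AJIVE) uses the eigenvalues of the sum of the projections, which are far too few. We show that weighting the blocks recovers what is missing. For any number of subspaces of $\R^n$, of any dimensions between $1$ and $n-1$, almost every configuration is determined up to an orthogonal transformation by the eigenvalues of the weighted sums of its projections. The same holds for three or more real symmetric matrices with arbitrary prescribed non-scalar spectra, although it fails for two. For three or more subspaces whose dimensions are known and do not force a joint direction, the largest eigenvalue at $D+1$ generic weight vectors almost surely suffices, where $D$ is the number of degrees of freedom. These results give almost everywhere maximal invariants for AJIVE and for multi-set canonical correlation analysis. An example shows that the exceptional null set cannot be removed.
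\end{abstract}

\end{frontmatter}

\section{Introduction}

When several data blocks are recorded on the same $n$ subjects, the variation that they share is encoded in the relative position of their score subspaces of $\R^n$. The JIVE model of Lock et al.~\cite{lock} separates shared from block specific variation, and the AJIVE method of Feng, Jiang, Hannig and Marron~\cite{feng} makes the geometry explicit. For two blocks it works with principal angles. By a theorem of Jordan~\cite{jordan} this loses nothing, since two pairs of subspaces with the same dimensions and angles differ only by an orthogonal transformation. The same fact makes the canonical correlations of Hotelling~\cite{hotelling} a maximal invariant.

For $K\ge3$ blocks, Feng et al.\ note that principal angles are not defined. They use instead the eigenvalues of $P_1+\cdots+P_K$, where $P_k$ projects onto the $k$th score subspace. They also point to the lack of agreement on how to normalize blocks, and on how to extend canonical correlation analysis to many sets. One question underlies all three issues: which spectral summary of $K$ subspaces loses nothing? A single spectrum does not. Their cancer example has ranks $20,16,15,27$, so the configuration has $1471$ degrees of freedom. AJIVE reports $78$ singular values, and the six pairs of blocks supply $97$ angles.

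This paper shows that the eigenvalues of
\[
w_1P_1+\cdots+w_KP_K,
\]
regarded as functions of the block weights, determine almost every configuration. There is no restriction on $n$, on $K$ or on the ranks, and the competing configuration is arbitrary. The result is a case of a theorem on symmetric matrices with prescribed spectra. It therefore also covers the weighted concatenations used in Consensus PCA and multiple factor analysis~\cite{abdi}.

The main idea has three steps, and concerns three blocks at a time. The weighted eigenvalues trace out a surface in complex projective space. First we resolve the singularities that repeated eigenvalues force on this surface. Next we show that the resolved surface has no nontrivial double cover. Finally we use this to match the signs of the eigenvectors of two configurations consistently over all weights. The orthogonal matrix that matches them then turns out not to depend on the weights.

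Complete invariants of a different kind are known. The traces of all ordered products of the $P_k$ determine the configuration~\cite{procesi}. Weighted spectra reveal only the sum of these traces over all orderings. A simple normal form like Jordan's is not to be expected, because the classification of three projections contains that of two arbitrary self-adjoint matrices~\cite{kruglyak}.

The closest earlier results concern two extreme cases. For lines, the weighted spectra give the principal minors of the Gram matrix, which determine it up to signs~\cite{engel}. For three generic matrices with simple eigenvalues, the surface is a classical symmetroid, whose determinantal representation is encoded by its nodes~\cite{catanese,beauville}. Our use of square roots of minors and of double covers comes from that theory, which goes back to Dixon~\cite{dixon}. Projections of higher rank form a null set in that setting. Their surfaces have points and lines of high multiplicity, near which many double covers can exist, and ruling these out is the main new step. For generic tuples of at least three unconstrained matrices, Reichstein and Vistoli~\cite{reichstein} proved that the characteristic polynomial leaves finitely many possibilities. For two generic symmetric matrices uniqueness fails when $n\ge3$, as there are $2^{(n-1)(n-2)/2}$ possibilities~\cite{vinnikov,psv}.

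Recent statistical work on the JIVE model studies estimation rates~\cite{yang,song}, the choice of one good weight vector~\cite{li}, and tests of the joint rank~\cite{kim}. The question here is how much information the weighted spectra contain.

\subsection{Toy example}\label{s:toy}

Take three lines in $\R^3$, spanned by unit vectors with inner products $c_{kl}$. With $x_k=t-w_k$,
\[
\det\Big(tI-\sum_k w_kP_k\Big)=x_1x_2x_3-c_{12}^2w_1w_2x_3-c_{13}^2w_1w_3x_2-c_{23}^2w_2w_3x_1-2c_{12}c_{13}c_{23}w_1w_2w_3 .
\]
The pairwise angles miss the sign of $c_{12}c_{13}c_{23}$. Thus three lines at mutual angles of $60^\circ$ may or may not be coplanar. Equal weights give only two free eigenvalues for three parameters. The whole polynomial gives the three angles and the sign, and so determines the lines.

For higher ranks some exceptions are unavoidable. \ref{s:details} gives two triples of three-dimensional subspaces of $\R^9$ that have the same spectrum for every weight vector, yet are not related by an orthogonal transformation.

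Section~\ref{s:main} states the main theorem and develops the three steps. Section~\ref{s:data} gives consequences for data analysis. Section~\ref{s:opt} treats the leading eigenvalue and canonical correlations. The proofs are collected in \ref{s:proofs}.

\section{Proposed invariant}\label{s:main}

\subsection{Population model}

Let $H=(H_1,\ldots,H_K)$ be real symmetric $n\times n$ matrices, and put
\[
H(w)=\sum_{k=1}^K w_kH_k,\qquad p_H(t,w)=\det\{tI-H(w)\}.
\]
Knowing $p_H$ is equivalent to knowing the eigenvalues of $H(w)$ on an open set of weights, or on the grid $\{1,\ldots,n+1\}^K$. Two tuples are \emph{congruent} if $H'_k=OH_kO^\top$ for all $k$, with one orthogonal $O$. We call $H$ \emph{identified} if every real symmetric tuple $H'$ with $p_{H'}=p_H$ is congruent to $H$.

Fix the spectrum of each $H_k$, and write $m_k(a)$ for the multiplicity of its eigenvalue $a$. Let $\cM$ be the manifold of tuples with these spectra. It carries the law obtained by rotating the $H_k$ independently and uniformly. Given eigenvalues $a=(a_1,\ldots,a_K)$, the corresponding eigenspaces always intersect in dimension at least
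\[
d(a)=\max\Big[0,\ n-\sum_k\{n-m_k(a_k)\}\Big],
\]
with equality almost surely.

\begin{theorem}\label{t:main}
Let $K\ge3$, and suppose that no $H_k$ is a multiple of the identity. The following hold for every $H\in\cM$ outside a semialgebraic set of measure zero.
\begin{itemize}
\item[(i)] Let $H'$ be any real symmetric tuple such that $H'(w)$ and $H(w)$ have the same eigenvalues for all $w\ge0$ with at most three nonzero entries. Then $H'$ is congruent to $H$. In particular, $H$ is identified.
\item[(ii)] $p_H=q_H\prod_a(t-a^\top w)^{d(a)}$, where $q_H$ is irreducible over $\C$ and has degree at least two.
\end{itemize}
\end{theorem}

Taking projections gives the many-subspace form of Jordan's theorem.

\begin{corollary}\label{c:jordan}
Let $K\ge2$ and $1\le r_k\le n-1$. For almost every choice of subspaces of $\R^n$ of dimensions $r_1,\ldots,r_K$, the tuple of projections is identified. It remains identified if $\R^n$ is enlarged by orthogonal directions, each of which is added to an arbitrary subset of the subspaces.
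\end{corollary}

The last sentence covers the AJIVE population model with an exact joint space and generic individual spaces.

By the Tarski--Seidenberg theorem, the set where Theorem~\ref{t:main} fails is semialgebraic. Such a set is null if and only if it has empty interior~\cite{bcr}. It is therefore enough to prove the conclusions on a dense set.

Until Section~\ref{s:multi} we take $K=3$. After splitting off common eigenvectors, as explained in \ref{s:proofs}, we may assume that
\begin{equation}\label{e:reduced}
m_1(a)+m_2(b)+m_3(c)\le 2n\quad\text{for all eigenvalues }a,b,c.
\end{equation}

\subsection{Step 1: Resolution of the spectral surface}

Let $\cM_\C$ be the product of the three conjugacy classes under $SO(n,\C)$. It is a smooth irreducible variety in which $\cM$ is Zariski dense. A property is \emph{generic} if it holds on a nonempty Zariski open subset of $\cM_\C$. It then holds almost everywhere on $\cM$. Orthogonality in $\C^n$ refers to the bilinear form $u^\top v$, and a subspace is \emph{nondegenerate} if this form is nondegenerate on it.

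\begin{lemma}\label{l:position}
Under \eqref{e:reduced}, a generic triple has the following properties.
\begin{itemize}
\item[(a)] Eigenspaces of two different matrices meet in a nondegenerate subspace of the least possible dimension. The three matrices have no common eigenvector.
\item[(b)] Every symmetric matrix that commutes with $H_1,H_2,H_3$ is scalar.
\end{itemize}
\end{lemma}

The \emph{spectral surface} is $Z=\{p_H=0\}\subset\PP^3$. Each eigenvalue $a$ of $H_k$ defines a \emph{vertex} $v=(k,a)$, namely the point $w=e_k$, $t=a$. Let $N_v$ be the eigenspace and $m_v$ its dimension. If vertices $v,v'$ of different matrices satisfy $m_v+m_{v'}>n$, we call the line $\ell$ through them a \emph{base line}. We then put $N_\ell=N_v\cap N_{v'}$ and $m_\ell=m_v+m_{v'}-n$. The vertices and base lines do not depend on $H$.

Base lines meet only at vertices. This is clear for lines in different planes $w_k=0$. Two base lines in the same plane must share a vertex, since otherwise four multiplicities of two matrices would add up to more than $2n$.

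Blow up all the vertices, and then the base lines, which have become disjoint. This gives a smooth projective threefold $Y$, defined over $\R$, with exceptional divisors $\cE_v$ and $\cF_\ell$. A determinant vanishes to order at least the corank. Hence each $p_H$ defines a section $s_H$ of the fixed line bundle
\[
\mathcal{O}(n)\otimes\mathcal{O}\Big(-\sum_v m_v\cE_v-\sum_\ell m_\ell\cF_\ell\Big).
\]
Let $\tilde Z=\{s_H=0\}\subset Y$. One transversality statement controls its singularities everywhere on $Y$.

\begin{lemma}\label{l:transverse}
Fix a nondegenerate subspace $N$, a nonempty index set $J$ and nonzero weights $w_k$, $k\in J$. Let $M$ be the compression of $\tau I-\sum_{k\in J}w_kH_k$ to $N$. Regard $M$ as a function of $\tau$ and of the $H_k$, $k\in J$, each moving in its conjugacy class. If this function is not transverse to the rank stratum through $M$, then some nonzero symmetric matrix of trace zero commutes with these $H_k$. If moreover $|J|\le2$, then $\ker M$ contains a common eigenvector of these $H_k$.
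\end{lemma}

\begin{lemma}\label{l:surface}
Assume \eqref{e:reduced}. The sections $s_H$, $H\in\cM_\C$, have no common zero on $Y$. For generic $H$, the surface $\tilde Z$ meets each exceptional divisor, and does so transversally. Its singular points are ordinary nodes, and they are exactly the points with $w_1w_2w_3\ne0$ at which $tI-H(w)$ has corank two. Their number $\nu$ is the same for all generic $H$.
\end{lemma}

\subsection{Step 2: Absence of double covers}

The sections $s_H$ define a morphism $f$ from $Y$ to a projective space, and $\tilde Z$ is the preimage of a hyperplane. The usual Lefschetz theorem does not apply, because $f$ can contract whole surfaces to points. This happens for three linearly independent subspaces, the standard situation in AJIVE. The next lemma controls such surfaces. All homology and cohomology groups have coefficients in $\mathbb{Z}/2$.

\begin{lemma}\label{l:contract}
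Assume \eqref{e:reduced} and let $H$ be generic. The morphism $f$ is generically finite. The irreducible surfaces in $Y$ that are disjoint from $\tilde Z$ have linearly independent classes in $\HH_4(Y)$.
\end{lemma}

\begin{lemma}\label{l:lefschetz}
Assume \eqref{e:reduced} and let $H$ be generic. Then $\tilde Z$ is an irreducible normal surface, $p_H$ is irreducible, and $\HH^1(\tilde Z)=0$.
\end{lemma}

\subsection{Step 3: Recovery of the orthogonal transformation}

\subsubsection{Three-block case}\label{s:three}

Assume \eqref{e:reduced}, let $H\in\cM$ be generic, and let $H'$ be any real symmetric triple with $p_{H'}=p_H=p$. Restricting $w$ to the coordinate axes shows that $H'\in\cM$.

\begin{lemma}\label{l:nodes}
The matrix $tI-H'(w)$ has corank two at every node of $\tilde Z$.
\end{lemma}

Write $R=\adj\{tI-H(w)\}$ and $R'=\adj\{tI-H'(w)\}$. Both have trace $\partial_tp$. We can therefore choose $i,j$ such that $R_{ii}$ and $R'_{jj}$ do not vanish identically on $Z$.

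\begin{lemma}\label{l:square}
The function $h=R_{ii}R'_{jj}/(\partial_tp)^2$ is the square of a rational function $g$ on $Z$.
\end{lemma}

This square root produces the required transformation. Set $w_3=1$ and consider
\[
\Xi=\frac{R'e_je_i^\top R}{g\,\partial_tp}.
\]
At a general point of $Z$ we have $R=uu^\top$ and $R'=u'u'^\top$, so that $\Xi=\pm u'u^\top$. Thus each entry satisfies $\Xi_{ab}^2=R'_{aa}R_{bb}$, and is integral over the ring $\C[w_1^{\pm1},w_2^{\pm1},t]/(p)$. This ring is integrally closed, being the coordinate ring of an open part of the normal surface $\tilde Z$. It follows that $\Xi$ is a polynomial in $t$ of degree less than $n$, whose coefficients are Laurent polynomials in $w_1,w_2$.

Let $O(w)$ be the coefficient of $t^{n-1}$. For a dense set of real $w$, the roots $t_1,\ldots,t_n$ of $p(\cdot,w)$ are distinct. Let $u_l$ and $u'_l$ be the corresponding real unit eigenvectors of $H(w)$ and $H'(w)$. At $t_l$ we have $R=(\partial_tp)\,u_lu_l^\top$, and likewise for $R'$. Lagrange interpolation gives
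\[
O(w)=\sum_{l=1}^n\frac{\Xi(t_l,w)}{\partial_tp(t_l,w)}=\sum_{l=1}^n\pm u'_lu_l^\top .
\]
Hence $O(w)$ is real orthogonal and $O(w)H(w)=H'(w)O(w)$. A Laurent polynomial that is bounded on $(\R\setminus\{0\})^2$ is constant. So $O$ does not depend on $w$, and $H'_k=OH_kO^\top$ for $k=1,2,3$.

\subsubsection{Multi-block case}\label{s:multi}

For more blocks, the transformations found for the different triples must be reconciled. Condition \eqref{e:reduced} is no longer assumed.

\begin{lemma}\label{l:glue}
Let $K\ge4$, with no $H_k$ scalar. For almost every $H\in\cM$, any real symmetric tuple whose triples are congruent to the corresponding triples of $H$ is itself congruent to $H$.
\end{lemma}

\section{Consequences for data analysis}\label{s:data}

Consider blocks $X_k=A_k+E_k$ of size $d_k\times n$, with signals $A_k$ and noise $E_k$. The natural symmetries are
\begin{equation}\label{e:group}
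X_k\mapsto U_kX_kO^\top,
\end{equation}
with a separate orthogonal $U_k$ for each block and a common orthogonal $O$. Fix initial ranks $1\le\tilde r_k\le\min(d_k,n-1)$. Let $\tilde P_k$ project onto the leading $\tilde r_k$ right singular vectors of $X_k$, as in the first step of AJIVE. The ranks need not be correctly specified.

\begin{corollary}\label{c:data}
Let $K\ge3$, and let $(E_1,\ldots,E_K)$ have a joint Lebesgue density. Whatever the signals, the following hold.
\begin{itemize}
\item[(i)] Almost surely, the spectra of $\sum_kw_k\tilde P_k$ determine the estimated score subspaces up to an orthogonal transformation.
\item[(ii)] Almost surely, the singular values of the vertical concatenations of $\sqrt{w_1}X_1,\ldots,\sqrt{w_K}X_K$, for $w>0$, determine the data up to \eqref{e:group}.
\item[(iii)] Suppose that the noise law and the set of allowed signals are invariant under \eqref{e:group}, and that the loss is nonnegative and depends on the signal only through its orbit. For any decision rule, there is a randomized rule that uses only the spectra in (ii) and has no larger maximal risk. If the given rule uses only the $\tilde P_k$, the spectra in (i) suffice.
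\end{itemize}
\end{corollary}

Part (iii) covers tests and estimates of joint ranks, partially shared ranks and angles under isotropic noise. It does not cover the location of the joint space in $\R^n$, which is not invariant. Part (ii) bears on the problem of normalization. A single concatenation can fail badly, as shown in \cite{feng}, but the family of all normalizations retains every invariant feature of the data.

\section{Optimization perspective}\label{s:opt}

\subsection{The leading joint direction}

The first direction of weighted AJIVE is a weighted flag mean~\cite{draper}. It solves
\[
\lambda(w)=\max_{\|v\|=1}\sum_{k=1}^Kw_k\|P_kv\|^2 .
\]
For two subspaces and positive weights, the optimal value reveals only the smallest principal angle. With three it almost surely reveals everything.

Let $D$ be the dimension of the space of configurations of the given ranks, modulo orthogonal transformations. For $K\ge3$ subspaces of dimension $r$ with $Kr\le n$, we have $D=\binom K2r^2-K\binom r2$.

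\begin{theorem}\label{t:top}
Let $K\ge3$, $1\le r_k\le n-1$ and $\sum_k(n-r_k)\ge n$. Among configurations with these ranks, almost every one is determined up to congruence by the values of $\lambda$ on any nonempty open set of positive weights. Moreover, for almost every list of $D+1$ positive weight vectors, almost every configuration is so determined by the $D+1$ values of $\lambda$.
\end{theorem}

The condition on the sum is necessary, since otherwise there is always a joint direction and $\lambda(w)=\sum_kw_k$. The count is within one of optimal, because a semialgebraic invariant with fewer than $D$ coordinates cannot be injective almost everywhere.

\subsection{Canonical correlation analysis}

Let $\Sigma$ be the positive definite covariance matrix of $K\ge3$ sets of variables. Put $G_{kl}=\Sigma_{kk}^{-1/2}\Sigma_{kl}\Sigma_{ll}^{-1/2}$. The MAXVAR criterion~\cite{kettenring} with block weights is the largest eigenvalue of the block matrix $(\sqrt{w_kw_l}\,G_{kl})$.

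\begin{corollary}\label{c:cca}
Fix the sizes of the $K\ge3$ sets. For Lebesgue almost every $\Sigma$, each of the following determines $\Sigma$ up to separate invertible linear transformations of the sets:
\begin{itemize}
\item[(i)] the weighted MAXVAR criterion on a nonempty open set of positive weights;
\item[(ii)] the joint law of the $K$ statistics $y_k^\top\Sigma_{kk}^{-1}y_k$, where $y\sim\mathcal N(0,\Sigma)$.
\end{itemize}
\end{corollary}

All of these results concern exact identification over the reals. They give neither a condition number nor an efficient algorithm for rebuilding the subspaces from the spectra.

\appendix

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Lemma~\ref{l:position}]
Both properties are Zariski open, so it suffices to find real triples that have them. Part (a) holds almost surely on $\cM$, by \eqref{e:reduced}.

If (b) fails for a real triple, then the triple preserves a real subspace of dimension $n'$ with $0<n'<n$. Put $n''=n-n'$ and $\theta=n'/n$. Let $\beta_k$ and $\gamma_k$ be the probability vectors of relative multiplicities of the eigenvalues of $H_k$ on this subspace and on its complement. A conjugacy class has dimension $\{n^2-\sum_am_k(a)^2\}/2$, and the subspace has $n'n''$ parameters. Triples of this type therefore have codimension at least
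\[
n'n''\Big(2-\sum_{k=1}^3\langle\beta_k,\gamma_k\rangle\Big).
\]
Since $m_k/n=\theta\beta_k+(1-\theta)\gamma_k$,
\[
\langle\beta_k,\gamma_k\rangle+\theta(1-\theta)\|\beta_k-\gamma_k\|^2=\langle m_k/n,\,(1-\theta)\beta_k+\theta\gamma_k\rangle\le\max_am_k(a)/n .
\]
By \eqref{e:reduced}, $\sum_k\langle\beta_k,\gamma_k\rangle\le2$. Equality would force each $\beta_k=\gamma_k=m_k/n$ to be uniform on at least two eigenvalues, making the sum at most $3/2$. So the codimension is positive for each of the finitely many types.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:transverse}]
The conormal space of the rank stratum at $M$ consists of the symmetric matrices with range in $\ker M\subset N$. If transversality fails, a nonzero such $\Phi$ annihilates all variations of $M$. Varying $\tau$ gives $\tr\Phi=0$. Varying $H_k$ gives $\tr(\Phi[\Omega,H_k])=\tr(\Omega[H_k,\Phi])=0$ for all skew-symmetric $\Omega$. As $[H_k,\Phi]$ is skew-symmetric, it vanishes.

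The range of $\Phi$ is thus invariant under the $H_k$, $k\in J$, and $\sum_Jw_kH_k=\tau I$ on it. If $|J|\le2$, an eigenvector of one of these matrices in this range is also an eigenvector of the other.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:surface}]
We work with triples that satisfy Lemma~\ref{l:position}.

\emph{Local forms.} Up to relabeling the blocks, a point of $Y$ is of one of three types.
\begin{itemize}
\item[(0)] A point $(t:w_1:w_2:w_3)$ that is not a vertex and is on no base line. Put $N=\C^n$ and $\tau=t$.
\item[($v$)] A point $(\tau:w_2:w_3)$ of $\cE_v$, $v=(1,a)$, that is on no $\cF_\ell$. Here $N=N_v$ and $\tau=t-aw_1$.
\item[($\ell$)] A point of $\cF_\ell$ with normal direction $(\tau:w_3)$, where $\ell$ joins $v=(1,a)$ and $v'=(2,b)$. Here $N=N_\ell$ and $\tau=t-aw_1-bw_2$.
\end{itemize}
Stratify each type by the set $J$ of indices whose weights appear among its coordinates and are nonzero. Let $M$ be as in Lemma~\ref{l:transverse}. We claim that on each stratum $s_H$ is a nonvanishing multiple of $\det M$.

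For type (0) this is the definition. For type ($v$), the lowest order part of $p_H$ at $v$ is $\det M$ times the nonzero determinant of $aI-H_1$ on $N_v^\perp$. For type ($\ell$), the matrices $aI-H_1$ and $bI-H_2$ have complementary ranges in $N_\ell^\perp$, so
\begin{equation}\label{e:line}
\det\{w_1(aI-H_1)+w_2(bI-H_2)\}\big|_{N_\ell^\perp}=c\,w_1^{n-m_v}w_2^{n-m_{v'}},\qquad c\ne0 .
\end{equation}
The part of $p_H$ of lowest order in $(\tau,w_3)$ is \eqref{e:line} times $\det M$. Use the chart $w_1=1$, $w_2=\rho$, $(\tau,w_3)=\rho\eta(\tau',w_3')$. There $s_H=p_H/(\rho^{m_v}\eta^{m_\ell})$, which at $\eta=0$ equals $c\det M$ evaluated at $(\tau',w_3')$. The chart at $v'$ is symmetric. This proves the claim.

Next, for $J\neq\emptyset$,
\begin{equation}\label{e:star}
\ker M\text{ contains no common eigenvector of the }H_k,\ k\in J.
\end{equation}
Indeed, such a vector would also be an eigenvector of the matrices that define $N$. If this accounts for all three matrices, it contradicts Lemma~\ref{l:position}(a). If it accounts for two, then by Lemma~\ref{l:position}(a) its eigenvalues define a base line. The point then lies on that line, in type (0), or is its direction, in type ($v$). If it accounts for one, the point is a vertex. All of these points were excluded.

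\emph{No common zero.} If $J=\emptyset$, then $M=\tau I$ is invertible. Otherwise, suppose that $\det M=0$ at a given point for all $H$. Choose $H$ at which $M$ has maximal rank, and a nonzero $u\in\ker M$. The rank is locally constant, so $uu^\top$ annihilates all variations of $M$ caused by the $H_k$, $k\in J$. As in Lemma~\ref{l:transverse}, $uu^\top$ commutes with these matrices. This contradicts \eqref{e:star}.

\emph{Singularities.} By Lemma~\ref{l:transverse}, $M$ is transverse to the rank strata as a function of the point and the matrices together. Here we use \eqref{e:star} if $|J|\le2$, and Lemma~\ref{l:position}(b) if $|J|=3$. By Sard's theorem, for almost every $H$ it is transverse on each stratum of $Y$ as a function of the point alone. This is a constructible condition on $H$, so it is generic.

Symmetric matrices of corank $j$ have codimension $j(j+1)/2$. Hence corank two occurs only at isolated points of the three-dimensional stratum, and higher corank does not occur. At a point of corank one, $\det M$ has nonzero differential along the stratum. So $\tilde Z$ is smooth there, and transverse to any exceptional divisor through the point. It meets each exceptional divisor because $\det M$ is monic of positive degree in $\tau$. At a point of corank two, the three entries of a $2\times2$ Schur complement are local coordinates, and the determinant defines an ordinary node. The number of these points is a constructible function of $H$, so it is generically constant.
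\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:contract}]
Choose two distinct eigenvalues $\mu_k\pm\rho_k$ of each $H_k$. Consider the triples $B\oplus\Delta\in\cM$, where $B$ consists of $2\times2$ matrices with these eigenvalues and $\Delta$ is diagonal. For suitable angles $\phi_k$, which are arbitrary,
\[
p_B=q_0-2\sum_{k<l}\rho_k\rho_l\cos(\phi_k-\phi_l)\,w_kw_l,\qquad q_0=\Big(t-\sum_k\mu_kw_k\Big)^2-\sum_k\rho_k^2w_k^2 .
\]
The triples of cosines affinely span $\R^3$. The linear system of $f$ therefore contains $p_\Delta$ times each of
\begin{equation}\label{e:quadrics}
q_0,\quad w_1w_2,\quad w_1w_3,\quad w_2w_3 .
\end{equation}
At a general point, the ratios of these quadrics determine $(w_1:w_2:w_3)$ and leave at most two values of $t$. So $f$ is generically finite.

Let $S$ be an irreducible surface disjoint from $\tilde Z$. By Lemma~\ref{l:surface} it is not exceptional, so it is the strict transform of a surface $S_0\subset\PP^3$. Every ratio $s_{H'}/s_H$ is regular on $S$, and hence constant. Thus all $p_{H'}$ are proportional on $S_0$.

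The quadrics \eqref{e:quadrics} are not all proportional on any surface. On a plane $w_k=0$ this is evident. On any other surface, proportionality would make $(w_1:w_2:w_3)$ constant, which defines a line. Consequently every $p_\Delta$ vanishes on $S_0$. So $S_0$ is a plane $t=aw_1+bw_2+cw_3$, and every $\Delta$ has $(a,b,c)$ in some diagonal position.

Now choose the three pairs of eigenvalues to contain $a$, $b$ and $c$. The three matrices of $\Delta$ have in total $3(n-1)-m_1(a)-m_2(b)-m_3(c)$ entries that differ from $a$, $b$ and $c$, respectively. These entries cannot be arranged to cover all $n-2$ positions, so their number is less than $n-2$. With \eqref{e:reduced}, this gives
\[
m_1(a)+m_2(b)+m_3(c)=2n .
\]
Each of $a,b,c$ then has maximal multiplicity. At most one matrix has a tie for the maximal multiplicity, since two ties would bound the sum by $n/2+n/2+n-1$. After relabeling, the possible planes therefore differ only in $a$.

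The group $\HH_4(Y)\cong\HH^2(Y)$ has as a basis the hyperplane class and the exceptional divisors. The class of the plane with value $a$ has coefficient one on $\cE_{(1,a)}$, and zero on $\cE_{(1,a')}$ for $a'\ne a$. These classes are independent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lefschetz}]
We use Artin's vanishing theorem~\cite[Theorem 3.1.13]{lazarsfeld}: a constructible sheaf on a complex affine variety of dimension $d$ has no cohomology in degrees above $d$.

Let $W=Y\setminus\tilde Z$. The map $f$ sends $W$ properly to an affine space. The sheaves $R^jf_*(\mathbb{Z}/2)$ are constructible, and their stalks are the cohomology groups of the fibers. Since $f$ is generically finite, their supports have dimension at most three for $j=0$, at most one for $j=1,2$, and at most zero for $j=3,4$. They vanish for $j>4$.

By Artin's theorem, the Leray spectral sequence has no nonzero term of total degree five. In total degree four only $\HH^0(R^4f_*(\mathbb{Z}/2))$ can be nonzero. Thus $\HH^5(W)=0$, and $\HH^4(W)$ injects into the sum of the fourth cohomology groups of the fibers. Dually, $\HH_5(W)=0$, and $\HH_4(W)$ is spanned by the classes of the compact surfaces in $W$. By Lemma~\ref{l:contract}, the map $\HH_4(W)\to\HH_4(Y)$ is injective.

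Lefschetz duality gives $\HH^j(Y,\tilde Z)\cong\HH_{6-j}(W)$. For $j=1$ this shows that $\tilde Z$ is connected. Since $\HH^1(Y)=0$, the exact sequence of the pair gives
\[
\HH^1(\tilde Z)\cong\ker\{\HH^2(Y,\tilde Z)\to\HH^2(Y)\}\cong\ker\{\HH_4(W)\to\HH_4(Y)\}=0 .
\]
A surface with only nodes is normal, and a connected normal surface is irreducible. Finally, $\tilde Z$ is reduced, and it agrees with $\{p_H=0\}$ away from finitely many points and lines. So $p_H$ is irreducible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:nodes}]
Choose generic triples $H^{(j)}\to H'$. Then $s_{H^{(j)}}\to s_{H'}=s_H$. By compactness of $Y$, the $\nu$ singular points of $\{s_{H^{(j)}}=0\}$ can accumulate only at the $\nu$ nodes of $\tilde Z$. Each node is a nondegenerate critical point of the local equation. For large $j$, a small neighborhood of it therefore contains at most one of those singular points. By counting, it contains exactly one.

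Every node is thus a limit of points at which $tI-H^{(j)}(w)$ has corank two. The corank of $tI-H'(w)$ at the node is at least two. It is at most two because $p$ vanishes there to order two.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:square}]
We show that $h$ has a meromorphic square root near every point of $\tilde Z$. These local roots form a double cover, which is trivial by Lemma~\ref{l:lefschetz}. A global meromorphic root on a normal projective surface is rational.

At smooth points it suffices that $h$ has even order along every irreducible curve. First take a curve that lies in no exceptional divisor. Its general point is a smooth point of $Z$. There both pencils have corank one, so locally $R=uu^\top$ and $R'=u'u'^\top$ with $u,u'$ holomorphic. Hence $h=(u_iu'_j/\partial_tp)^2$.

Next take a curve in an exceptional divisor. It is a component of $\{\det M=0\}$, in the notation of the proof of Lemma~\ref{l:surface}. This equation is monic in $\tau$ and has only real roots for real weights. So the curve has infinitely many real points. At a general one, a real local equation $\rho$ of the divisor is a local coordinate on $\tilde Z$, and $h$ is $\rho^e$ times a real unit. At real points of $Z$ with $\partial_tp\ne0$, the value of $h$ is a product of squared entries of two real unit eigenvectors. It is nonnegative, so $e$ is even.

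Finally take a node. By Lemmas~\ref{l:surface} and~\ref{l:nodes}, each pencil has a symmetric $2\times2$ Schur complement $T$ that vanishes there. Since $p$ is a unit times $\det T$ and has nondegenerate quadratic part, the entries of $T$ are local coordinates on $Y$. Writing $\adj T=zz^\top$ identifies the germ of the surface with $\C^2/\{\pm1\}$. On the cover $\C^2$, the full adjugate is $uu^\top$ for a holomorphic vector $u$ that is odd in $z$.

The punctured germ has fundamental group $\mathbb{Z}/2$, so the two pencils give the same double cover. The product $u_iu'_j$ is even, and so descends to the surface. It provides the local square root.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:glue}]
Let $\mu_k$ be the largest multiplicity of $H_k$, and relabel so that $\mu_1$ is the smallest of these. Let $Q_a$ be the spectral projections of $H_1$. Below, $k,l,m$ are distinct indices greater than one, and primes refer to the competing tuple $H'$.

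For each $k$, set aside one eigenspace of $H_k$ of dimension $\mu_k$. Any other eigenspace $N$ has dimension at most $n-\mu_k\le n-\mu_1$. Almost surely it contains no eigenvector of $H_1$. By Lemma~\ref{l:transverse} with $J=\{1\}$ and Sard's theorem, the compression of $H_1$ to $N$ almost surely has simple eigenvalues. Collect the unit eigenvectors of these compressions, in a fixed order, as the columns of $V_k$. This matrix is unique up to column signs. Moreover, $H_k$ is a known multiple of $I$ plus $V_k\Lambda_kV_k^\top$, with $\Lambda_k$ a known diagonal matrix. Put $\Pi_k=V_kV_k^\top$, a spectral projection of $H_k$.

A congruence of the triples $(1,k,l)$ carries $Q_a$ to $Q'_a$, $V_k$ to $V'_ks_{kl}$ and $V_l$ to $V'_ls_{lk}$, where $s_{kl}$ and $s_{lk}$ are diagonal sign matrices. Put $B_{kl}=V_k^\top\Pi_lV_k$. Congruence of the triples $(k,l,m)$ preserves $\tr(\Pi_k\Pi_l\Pi_k\Pi_m)$, so
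\[
\tr(B_{kl}B_{km})=\tr(B_{kl}\,s\,B_{km}\,s),\qquad s=s_{kl}s_{km}.
\]
For a fixed $s\ne\pm I$, the difference of the two sides is a nonzero bilinear form in $(\Pi_l,\Pi_m)$. The conjugates of a nontrivial projection span all symmetric matrices. Given $H_1$ and $H_k$, the equality therefore has probability zero. Thus $s_{km}=\pm s_{kl}$, and after changing the column signs of $V'_k$, all $s_{kl}$ are $\pm I$. We obtain
\[
V_k'^\top Q'_aV'_k=V_k^\top Q_aV_k,\qquad V_k'^\top Q'_aV'_l=\epsilon_{kl}\,V_k^\top Q_aV_l,
\]
with signs $\epsilon_{kl}=\epsilon_{lk}$ that do not depend on $a$.

The number $\tr(\Pi_k\Pi_l\Pi_m)$ is almost surely nonzero, and it too is preserved. Hence $\epsilon_{kl}\epsilon_{lm}\epsilon_{mk}=1$, so that $\epsilon_{kl}=\epsilon_k\epsilon_l$ for some signs $\epsilon_k$. Absorb these into the $V'_k$. For each $a$, the columns of $Q_a[V_2,\ldots,V_K]$ and of $Q'_a[V'_2,\ldots,V'_K]$ now have the same Gram matrix. They are therefore matched by an isometry from the range of $Q_a$ onto that of $Q'_a$. The direct sum of these isometries carries $H$ to $H'$.
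\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $q_H$ be the characteristic polynomial of the restriction of $H$ to the orthogonal complement of all its common eigenvectors. Since the common eigenspaces almost surely have dimensions $d(a)$, part (ii) says that $q_H$ is almost surely irreducible of degree at least two.

Let $K=3$. Under \eqref{e:reduced}, the theorem follows from Section~\ref{s:three} and Lemma~\ref{l:lefschetz}. Otherwise we use induction on $n$. If $m_1(a)+m_2(b)+m_3(c)>2n$, every triple in $\cM$ is congruent to $H^0\oplus(a,b,c)$, with $H^0$ of size $n-1$. Each of the three multiplicities is at least three, so no matrix of $H^0$ is scalar. A competitor with the same polynomial lies in $\cM$ and splits in the same way. So $H$ is identified whenever $H^0$ is, and $q_H=q_{H^0}$. The conclusions hold for a dense set of $H^0$, and hence for a dense set of $H$, which suffices.

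For $K\ge4$, almost surely every triple of $H$ is identified. Lemma~\ref{l:glue} then gives (i).

For (ii) we use induction on $K$. Put $H^*=(H_1,\ldots,H_{K-2},H_{K-1}+H_K)$. Given its spectrum, the last matrix is uniformly rotated and independent of the others. It is almost surely non-scalar, so $q_{H^*}$ is almost surely irreducible. By the formula for $d(a)$, any common eigenvector of $H^*$ almost surely lies in an eigenspace of $H_{K-1}+H_K$ of dimension at least three. By Lemma~\ref{l:transverse} and Sard's theorem, such an eigenspace almost surely contains a common eigenvector of $H_{K-1}$ and $H_K$. By \eqref{e:line}, which uses only the general position of two eigenspaces, it consists of such vectors.

Thus $H$ and $H^*$ have the same common eigenvectors, and $q_{H^*}$ is the restriction of $q_H$ to $w_{K-1}=w_K$. As $q_H$ is homogeneous and monic in $t$, it is irreducible too.
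\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:jordan}]
For $K\ge3$ the first assertion is Theorem~\ref{t:main}. For $K=2$, the polynomial gives the ranks, and the spectrum of $P_1+P_2$ gives the principal angles. Jordan's theorem then applies.

An added direction contributes a factor $t-\epsilon^\top w$ with $\epsilon\in\{0,1\}^K$. Any competitor consists of projections. At $w_k=2\epsilon_k-1$, its weighted sum has the eigenvalue $\sum_k\epsilon_k$. A corresponding eigenvector must lie in the subspaces with $\epsilon_k=1$ and be orthogonal to the others. Split it off and repeat.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:data}]
For standard Gaussian data, the $\tilde P_k$ are independent and uniformly rotated. So are the $X_k^\top X_k$ given their spectra, and they are almost surely non-scalar. By Theorem~\ref{t:main}, both tuples are identified outside a Lebesgue null set of data. This proves (i). It also proves (ii), since the weighted concatenation has Gram matrix $\sum_kw_kX_k^\top X_k$, and $X_k^\top X_k$ determines $X_k$ up to $U_k$.

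For (iii), apply a uniformly random transformation \eqref{e:group} before using the given rule. The new risk at a signal is the average of the old risk over its orbit, so the maximal risk does not increase. The law of the new decision depends only on the orbit of the data, or of the $\tilde P_k$. By (ii) or (i), that orbit is almost surely determined by the spectra. A representative can be chosen semialgebraically, and hence measurably.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:top}]
Let the projections $P$ satisfy Theorem~\ref{t:main}. If $d(a)>0$, then the condition on the ranks gives $a_j=0$ for some $j$. The eigenspaces with $k\ne j$ meet in dimension at least $d(a)+r_j$. Their intersection thus contains a unit vector $v$ with $P_jv\ne0$, and $\lambda(w)>a^\top w$ for all $w>0$. So $\lambda(w)$ is a root of $q_P$.

Let $P'$ have the same ranks and the same $\lambda$ on an open set. Then $p_{P'}$ vanishes on a Zariski dense part of the irreducible hypersurface $q_P=0$, so $q_P$ divides it. The factors $(t-a^\top w)^{d(a)}$ divide it as well. Hence $p_{P'}=p_P$, and $P'$ is congruent to $P$.

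The second assertion follows from a standard dimension count, as in \cite{dym}. Polynomial invariants realize the space of orbits as a semialgebraic set of dimension $D$. Fix $P$ as above and put $m=D+1$. For any other orbit, the weights at which the two values of $\lambda$ agree form a semialgebraic set of dimension at most $K-1$. The lists of $m$ weights that fail to separate $P$ from some other orbit therefore have dimension at most $D+m(K-1)<mK$. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:cca}]
Write $\Sigma=F^\top F$ with $F$ square. Let $P_k$ project onto the span of the $k$th block of columns of $F$. Two covariance matrices are related by blockwise invertible transformations exactly when their tuples of projections are congruent. If $F$ is standard Gaussian, then the $P_k$ are independent and uniform, and $\Sigma$ has a positive density on the positive definite cone. Our theorems therefore apply for almost every $\Sigma$.

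The matrix $(\sqrt{w_kw_l}\,G_{kl})$ has the same eigenvalues as $P(w)$, so (i) follows from Theorem~\ref{t:top}. The statistics in (ii) have Laplace transform $\det\{I+2P(w)\}^{-1/2}$. This determines $p_P$, so (ii) follows from Theorem~\ref{t:main}.
\end{proof}

\section{Details of the toy example}\label{s:details}

Let $L=\diag(1,0,-1)$, and let $T$ be either of
\[
T_1=\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},\qquad
T_2=\begin{bmatrix}0&0&\sqrt2\\0&0&0\\\sqrt2&0&0\end{bmatrix}.
\]
In both cases $\det(xI-yL-zT)=x(x^2-y^2-2z^2)$. Put $C_2=(2I+L)/8$ and $C_3=(2I+T)/8$. These are positive definite, and so is $I-C_2-C_3$. Hence
\[
\begin{bmatrix}I&C_2^{1/2}&C_3^{1/2}\\C_2^{1/2}&I&0\\C_3^{1/2}&0&I\end{bmatrix}
\]
is the Gram matrix of orthonormal bases of three subspaces of $\R^9$. With $x_k=t-w_k$, a Schur complement gives
\[
p_P=(x_2x_3)^3\det\Big(x_1I-\frac{w_1w_2}{x_2}C_2-\frac{w_1w_3}{x_3}C_3\Big),
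\]
which is the same for both choices of $T$.

The matrices $C_2$ and $C_3$ are the compressions of $P_2$ and $P_3$ to the first subspace. They have a common eigenvector when $T=T_2$, and none when $T=T_1$. The two configurations are therefore not congruent.

\begin{thebibliography}{99}

\bibitem{abdi} H. Abdi, L.J. Williams, D. Valentin, Multiple factor analysis: principal component analysis for multitable and multiblock data sets, WIREs Comput. Stat. 5 (2013) 149--179.

\bibitem{beauville} A. Beauville, Determinantal hypersurfaces, Michigan Math. J. 48 (2000) 39--64.

\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

\bibitem{catanese} F. Catanese, Babbage's conjecture, contact of surfaces, symmetric determinantal varieties and applications, Invent. Math. 63 (1981) 433--465.

\bibitem{dixon} A.C. Dixon, Note on the reduction of a ternary quantic to a symmetrical determinant, Proc. Cambridge Philos. Soc. 11 (1902) 350--351.

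\bibitem{draper} B. Draper, M. Kirby, J. Marks, T. Marrinan, C. Peterson, A flag representation for finite collections of subspaces of mixed dimensions, Linear Algebra Appl. 451 (2014) 15--32.

\bibitem{dym} N. Dym, S.J. Gortler, Low dimensional invariant embeddings for universal geometric learning, arXiv:2205.02956, 2022.

\bibitem{engel} G.M. Engel, H. Schneider, Matrices diagonally similar to a symmetric matrix, Linear Algebra Appl. 29 (1980) 131--138.

\bibitem{feng} Q. Feng, M. Jiang, J. Hannig, J.S. Marron, Angle-based joint and individual variation explained, J. Multivariate Anal. 166 (2018) 241--265.

\bibitem{hotelling} H. Hotelling, Relations between two sets of variates, Biometrika 28 (1936) 321--377.

\bibitem{jordan} C. Jordan, Essai sur la g\'eom\'etrie \`a $n$ dimensions, Bull. Soc. Math. France 3 (1875) 103--174.

\bibitem{kettenring} J.R. Kettenring, Canonical analysis of several sets of variables, Biometrika 58 (1971) 433--451.

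\bibitem{kim} K. Kim, S. Jung, Testing and segmentation of joint and individual components in integrative multi-source factor models, arXiv:2610.01313, 2026.

\bibitem{kruglyak} S.A. Kruglyak, Yu.S. Samoilenko, Unitary equivalence of sets of self-adjoint operators, Funct. Anal. Appl. 14 (1980) 48--50.

\bibitem{lazarsfeld} R. Lazarsfeld, Positivity in Algebraic Geometry I, Springer, Berlin, 2004.

\bibitem{li} J. Li, Z. Lyu, Spectral joint subspace estimation for heterogeneous multi-view data: geometry and reweighting, arXiv:2512.02866, 2025.

\bibitem{lock} E.F. Lock, K.A. Hoadley, J.S. Marron, A.B. Nobel, Joint and individual variation explained (JIVE) for integrated analysis of multiple data types, Ann. Appl. Stat. 7 (2013) 523--542.

\bibitem{psv} D. Plaumann, B. Sturmfels, C. Vinzant, Computing linear matrix representations of Helton--Vinnikov curves, in: Mathematical Methods in Systems, Optimization, and Control, Birkh\"auser, Basel, 2012, pp. 259--277.

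\bibitem{procesi} C. Procesi, The invariant theory of $n\times n$ matrices, Adv. Math. 19 (1976) 306--381.

\bibitem{reichstein} Z. Reichstein, A. Vistoli, On the dimension of the locus of determinantal hypersurfaces, Canad. Math. Bull. 60 (2017) 613--630.

\bibitem{song} X. Song, Y. Yang, C. Ma, Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data, arXiv:2609.05617, 2026.

\bibitem{vinnikov} V. Vinnikov, Self-adjoint determinantal representations of real plane curves, Math. Ann. 296 (1993) 453--479.

\bibitem{yang} Y. Yang, C. Ma, Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices, arXiv:2501.09336, 2025.

\end{thebibliography}
\end{document}
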